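# Placebo Discontinuity Design without Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Stewart use placebo variables to correct a regression discontinuity design for manipulation. Their identification theorem needs overlap and completeness. Their inference theorem also needs a partially linear confounding bridge and a first stage that is nonsingular at the cutoff. Manipulation works against these conditions, because the units able to cross the cutoff disappear from the untreated side. We remove all four conditions. For smooth bridges, and any design in which information does not increase toward the cutoff, we determine the width of the identified set and the length of the shortest honest confidence interval, up to constants. One formula covers depletion at any speed, empty regions, weak proxies, and continuous confounders. It yields a necessary and sufficient condition for the usual rate $n^{-2/5}$. We also construct a data-driven interval that is valid in finite samples and attains the optimal order of length when the first stage is smooth.

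## 1 Introduction

A regression discontinuity design (RDD) compares units on the two sides of a cutoff. The comparison is causal when expected potential outcomes are continuous there (Hahn et al., 2001), which is doubtful when units can move their own running variable. Singh and Stewart (2026), hereafter SS, recover the treatment effect in this situation from a placebo outcome $W$ and a placebo treatment $Z$. Their Theorem 1 identifies the effect under overlap and completeness. Their Theorem 2 gives inference at the rate $n^{-2/5}$ for a partially linear confounding bridge, and its proof inverts the covariance of $Z$ and $W$ at the cutoff. They leave open identification without completeness, nonlinear bridges, weak proxies, and bias-aware inference.

Manipulation itself threatens these conditions. Crossing is cheapest for units near the cutoff, so strategic types become rare on the untreated side exactly where their outcomes are needed. We call this *depletion*. It can make the covariance singular at the cutoff, or destroy overlap altogether.

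This paper determines what can be learned under depletion. Let $K_x(r)$ be the smallest imbalance in the placebo outcome that remains after untreated units at distance $x$ from the cutoff are reweighted by a function of $Z$ of norm at most $r$. For a bridge with $p$ derivatives in the running variable, the shortest honest interval has length of order

$$
n^{-p/(2p+1)}+\inf_{r_j\ge 0}\Big\{\sum_j b_j^{\,p}K_{b_j}(r_j)+\Big(\sum_j\frac{r_j^2}{nb_j}\Big)^{1/2}\Big\},\qquad b_j=2^{-j}.
$$

The result holds design by design, and its limit as $n\to\infty$ gives the width of the identified set. The lower bound holds inside the causal model: our alternatives keep the joint law of the confounder, the running variable, and both placebo variables fixed.

We use the confounding bridges of Miao et al. (2018). Severini and Tripathi (2012), Bennett et al. (2022), and Zhang et al. (2023) show that a functional of a bridge can be identified when the bridge is not, and our Proposition 1 adapts that idea. The closest local inference result is that of Ham et al. (2026) for dose-response curves, which assumes positivity, completeness, and a treatment bridge. Wang et al. (2026) allow weak proxies but bound their strength from below. Smucler et al. (2025) and Graham and Rotnitzky (2026) show that informative uniform inference can fail without a bound on the bridge. Breunig and Johannes (2016) and Shen et al. (2025) give rates for instrumental variable problems under link conditions. These papers do not treat an inverse problem that degenerates at the point of interest.

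Our analysis also draws on the theory of honest inference. Donoho (1994), Low (1997), and Armstrong and Kolesár (2018) relate optimal length to a modulus of continuity, and Imbens and Wager (2019) optimize RDD weights. Gaïffas (2005) treats scalar regression with a vanishing design density, Noack and Rothe (2023) treat an empty region around the cutoff, and Gerard et al. (2020) bound effects under manipulation without proxies. Our decomposition across scales follows the trace method of interpolation theory (Lions and Peetre, 1964). Benhaddou et al. (2013) exploit a related form of mixed smoothness in deconvolution. To our knowledge, the evaluation of the modulus for an arbitrary monotone family of operators is new, as is its realization within the placebo model.

Section 2 gives an example. Section 3 studies identification, Section 4 defines the estimator, and Section 5 states the optimality results. Section 6 discusses limitations. All proofs are in the appendices.

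## 2 Example: Regrading at a pass mark

Suppose a scholarship $A$ goes to students whose centered exam score $D$ is nonnegative, and $Y$ is a later outcome. Families are either passive or persistent, and this type $U$ is unobserved. Persistent families ask for a regrade when the score falls short. A binary earlier test result serves as $W$, and attendance at a school meeting serves as $Z$.

A regrade is most likely to succeed when the shortfall $x$ is small. Persistent families are then common just above the cutoff and rare just below it. Since $Z$ and $W$ are independent given type, their covariance vanishes with the share of persistent families.

For $p=2$, Corollary 1 gives the following orders.

| Share of persistent families at shortfall $x$ | Shortest honest interval |
|---|---|
| bounded away from zero | $n^{-2/5}$ |
| of order $x^a$, $a>0$ | $n^{-2/(5+2a)}$ |
| of order $e^{-1/x}$ | $(\log n)^{-2}$ |
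| zero for $x\le\delta$, bounded away from zero for $x>\delta$ | $\delta^2+n^{-2/5}$ |

The rank condition of SS holds only in the first row. In the second row, the rate would be $n^{-2/(5+a)}$ if type were observed (Gaïffas, 2005). Relying on placebo variables therefore doubles the depletion exponent.

## 3 Identification: Balance in place of overlap

We first state the model, then measure how far the effect is from being identified.

### 3.1 Notation

We study the sharp design with cutoff $0$. The running variable $D\in[-1,1]$ has density $f$, and $X=|D|$. Treatment is $A=1\{D\ge0\}$ and the outcome is $Y=Y(A)$. The variables $U,Z,W$ take values in Polish spaces. We observe $n$ independent copies of $(Y,D,Z,W)$.

A *structure* $P$ consists of $f$ and a conditional law of $(U,Z,W,Y(0),Y(1))$ given $D=d$, for every $d$. The parameter is

$$\tau_0=\mathbb E[Y(1)-Y(0)\mid D=0],$$

where the cutoff belongs to the treated side. For $x\ge 0$, let $\mu(x)=\mathbb E[Y\mid D=x]$.

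### 3.2 Assumptions

**Assumption 1 (Placebo variables).** $W\perp (D,Z)\mid U$, and $Y(a)\perp Z\mid D,U$ for $a=0,1$.

**Assumption 2 (Continuity).** For every $u$, $g(d,u)=\mathbb E[Y(0)\mid D=d,U=u]$ is continuous at $d=0$. Also, $f>0$ on $[0,1]$, and both $\mu(x)$ and the law of $W$ given $D=x$ are right-continuous at $0$, the latter in the weak topology.

**Assumption 3 (Confounding bridge).** There is a bounded measurable $h$ such that $g(-x,u)=\mathbb E[h(x,W)\mid U=u]$ for all $x\in(0,1]$ and all $u$.

This is the model of SS without overlap, completeness, or a bridge on the treated side. Assumption 3 also covers types that are absent at distance $x$, for whom $g$ is a counterfactual. The next lemma is due to SS.

**Lemma 1 (Factuals and limit).** Under Assumptions 1–3, $\mathbb E[Y-h(X,W)\mid D,Z]=0$ on $\{D<0\}$, and
$$\tau_0=\mu(0)-\lim_{x\downarrow0}\mathbb E[h(x,W)\mid D=0].$$

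Quantitative results require smoothness. Fix an integer $p\ge2$, a constant $B\ge1$, and a feature map $\varphi$ into a separable Hilbert space $H$ with $\|\varphi(w)\|\le1$. Let $\Theta$ be the set of paths $k:[0,1]\to H$ such that $k,\dots,k^{(p-1)}$ are bounded in norm by $1$ and $k^{(p-1)}$ is $1$-Lipschitz. We write $k(x,w)=\langle k(x),\varphi(w)\rangle$.

**Assumption 4 (Smoothness).**

- (a) $h(x,w)=\theta(x,w)$ for some $\theta\in B\Theta$.
- (b) $\mu(x)$ and $\mathbb E[\varphi(W)\mid D=x]$ have $B$-Lipschitz derivatives of order $p-1$ on $[0,1]$.
- (c) $\mathbb E[Y^2\mid D,Z]\le B^2$.

Let $\mathcal P$ be the set of structures satisfying Assumptions 1–4, and let $m=\mathbb E[\varphi(W)\mid D=0]$. On $\mathcal P$, Lemma 1 reads $\tau_0=\mu(0)-\langle m,\theta(0)\rangle$.

For bounded $W$, partial linearity is the case $\varphi(w)\propto(1,w)$ in which only the first coordinate of $\theta$ varies. We allow the feature map of any bounded kernel, in any dimension, and every coordinate may vary with $x$.

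To describe the information at distance $x$, define

$$\|q\|_x^2=f(-x)\,\mathbb E[q(Z)^2\mid D=-x],\qquad (T_xv)(z)=\mathbb E[\langle v,\varphi(W)\rangle\mid D=-x,Z=z].$$

The adjoint of $T_x$ is $T_x^*q=f(-x)\,\mathbb E[q(Z)\varphi(W)\mid D=-x]$. The *information operator* and the *balance curve* are

$$S_x=T_x^*T_x,\qquad K_x(r)=\inf\{\|m-T_x^*q\|:\|q\|_x\le r\}.$$

The limit $K_x(\infty)$ is the norm of the projection of $m$ on $\ker S_x$.

The next two assumptions concern the structure at which we evaluate length. Coverage will not require them. Fix $C_0\ge1$.

**Assumption 5 (Monotone depletion).** $S_y\preceq C_0S_x$ whenever $0<y\le x\le1$.

Information may thus stay constant, decay at any speed, or vanish as the cutoff approaches. The speed may differ across directions, and the operators need not commute.

**Assumption 6 (Regularity).**

- (a) $f\le C_0$ on $[-1,1]$, and $f\ge1/C_0$ on $[0,1]$.
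- (b) Assumption 4 holds with $B/2$ in place of $B$.
- (c) For $a=0,1$, the law of $(Y(a),W)$ given $(D,U,Z)$ is at least $\nu/C_0$, where $\nu=\nu_Y\otimes\nu_W$ is a fixed probability measure. Some function $\sigma$ with $|\sigma|\le1$ satisfies $\int\sigma\,d\nu_Y=0$ and $\int y\sigma(y)\,d\nu_Y=1/C_0$.

Part (c) requires some noise. It holds, for large $C_0$, if the conditional density is bounded below on a fixed rectangle.

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $p,B,C_0$ and the level $\alpha$ introduced below.

### 3.3 Main identification result

We begin with a result that uses no smoothness. Let $\mathcal N_x$ be the set of measurable $k$ with $|k|\le1$ and $f(-x)\mathbb E[k(W)\mid D=-x,Z]=0$ almost surely. Let $\kappa(x)=\sup_{k\in\mathcal N_x}\mathbb E[k(W)\mid D=0]$.

**Proposition 1 (Point identification).** In the model of Assumptions 1–3, $\tau_0$ is identified if, for every $\epsilon>0$, the set $\{x<\epsilon:\kappa(x)<\epsilon\}$ is not Lebesgue null. Overlap and completeness imply $\kappa\equiv0$. The condition is necessary if Assumption 6c holds and $\mathcal N_x\subset\mathcal N_y$ for $y\le x$.

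This contains the sharp case of Theorem 1 of SS. When point identification fails, smoothness still limits the ambiguity.

**Theorem 1 (Width of the identified set).** Let $P\in\mathcal P$ satisfy Assumptions 5 and 6. The set of values of $\tau_0$ over structures in $\mathcal P$ with the same observed law as $P$ has diameter

$$\asymp\ \sum_{j\ge1}b_j^{\,p}K_{b_j}(\infty),\qquad b_j=2^{-j}.$$

In particular, $\tau_0$ is identified in $\mathcal P$ if and only if $K_x(\infty)=0$ for every $x\in(0,1]$.

An imbalance that cannot be removed at distance $b$ is discounted by $b^p$. The reason is that $\theta(0)$ equals a distant average of $\theta$ plus a sequence of corrections, and the correction at distance $b$ has size of order $b^p$ at most.

## 4 Estimation: Multiscale balancing

Theorem 1 suggests using weights at all distances from the cutoff. Our procedure inverts a moment test, as in Anderson and Rubin (1949), using the kernel moments of Muandet et al. (2020). It then applies augmented minimax weights, as in Hirshberg and Wager (2021).

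### 4.1 The space of weights

Let $h_n=n^{-1/(2p+1)}$, $\varepsilon_n=h_n^p$, and $J=\lceil\log_2(1/h_n)\rceil$. Define the windows $I_j=(b_j,2b_j]$ for $1\le j\le J$.

A *weight* is a function $q(X,Z)$ that is set to zero for treated units. We write $\|q\|^2=\mathbb E[q^2]$ and abbreviate $q(X,Z)k(X,W)$ to $qk$.

Choose a feature map $\psi$ for $Z$, into a separable Hilbert space, with $\|\psi(z)\|\le1$. Let $\mathcal Q$ be the Hilbert space of paths $a$ that vanish outside the windows, are absolutely continuous on each, and have finite norm

$$\|a\|_{\mathcal Q}^2=\sum_{j\le J}\pi_j^{-1}\int_{I_j}\big(\|a\|^2+b_j^2\|a'\|^2\big)\,dx,\qquad \pi_J=1,\quad \pi_j=1/J\ \ (j<J).$$

We denote $a$ and its weight $q(x,z)=\langle a(x),\psi(z)\rangle$ by the same symbol $q$. Let $\Psi=\Psi(D,Z)\in\mathcal Q$ represent evaluation of $q$, so $\Psi=0$ for treated units.

For bridges we use the Hilbert space $\mathcal H$ with norm $\|k\|_{\mathcal H}^2=\|k(0)\|^2+\|k'(0)\|^2+\int\|k''\|^2$. The set $\Theta$ is bounded in $\mathcal H$.

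### 4.2 Algorithm

Fix $\alpha\in(0,1/4)$ and let $\Lambda=2B^2\sqrt{3/\alpha}$. Take three disjoint folds of size $N=\lfloor n/3\rfloor$, with sample means $\mathbb P_1,\mathbb P_2,\mathbb P_3$.

1. **Treated side.** On the first fold, let $\omega_i$ be the intercept weights of a polynomial regression of degree $p-1$ on $D\in[0,h_n]$. Set
$$\hat\mu=\sum_i\omega_iY_i,\qquad \hat m=\sum_i\omega_i\varphi(W_i),\qquad \hat s=\Big(\sum_i\omega_i^2\Big)^{1/2}+\sum_i|\omega_i|D_i^p.$$
If the regression is singular, report the whole line.

2. **Pilot set.** Define
$$\hat\Theta=\big\{\vartheta\in B\Theta:\ \|\mathbb P_1[\Psi(Y-\vartheta)]\|^2\le\Lambda^2\,\mathbb P_1\|\Psi\|^2/N\big\},$$
$$\hat\lambda=h_n+\sup\big\{|k(x,w)|:\ \|k\|_{\mathcal H}^2+N\|\mathbb P_1[\Psi k]\|^2\le1\big\}.$$
The supremum is over $k$, $x$, and $w$.

3. **Weights.** Let $\hat q$ minimize over $\mathcal Q$, to within $1/n$,
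$$F(q)=\sup_{k\in\Theta}\big|\langle\hat m,k(0)\rangle-\mathbb P_2[qk]\big|+n^{-1/2}\big\{(\mathbb P_2q^2)^{1/2}+\hat\lambda\|q\|_{\mathcal Q}\big\}.$$

4. **Interval.** With $\hat\tau(\vartheta)=\hat\mu-\langle\hat m,\vartheta(0)\rangle-\mathbb P_3[\hat q(Y-\vartheta)]$, report
$$\hat C=\big\{\hat\tau(\vartheta)+t:\ \vartheta\in\hat\Theta,\ |t|\le\Lambda\big(\hat s+(\mathbb P_3\hat q^2/N)^{1/2}\big)\big\}.$$

The set $\hat C$ is an interval because $\hat\Theta$ is convex. The point estimate is $\hat\tau=\hat\tau(\hat\vartheta)$, where $\hat\vartheta$ minimizes $\|\mathbb P_1[\Psi(Y-\vartheta)]\|$ over $B\Theta$ to within $1/n$. The factor $\hat\lambda$ relaxes the roughness penalty when the pilot already determines the bridge accurately.

Call an interval *honest* if it covers $\tau_0$ with probability at least $1-\alpha$ under every structure in $\mathcal P$.

**Proposition 2 (Coverage).** The interval $\hat C$ is honest for every $n\ge3$. It remains honest if $\hat q$ is replaced by any fixed weight.

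## 5 Bias-aware inference

We now find the best possible length and compare $\hat C$ with it.

### 5.1 The shortest honest interval

Let $\mathcal L_n(P)$ be the infimum of all $t$ for which some honest interval has length at most $t$ with $P$-probability at least $1-\alpha$. Define

$$\rho_n=\varepsilon_n+\inf_{r_1,\dots,r_J\ge0}\Big\{\sum_{j\le J}b_j^{\,p}K_{b_j}(r_j)+\Big(\sum_{j\le J}\frac{r_j^2}{nb_j}\Big)^{1/2}\Big\}.\tag{1}$$

**Theorem 2 (Optimal length).** Let $P\in\mathcal P$ satisfy Assumptions 5 and 6. For all $n\ge n_0(p,B,C_0,\alpha)$,

$$\mathcal L_n(P)\asymp\rho_n.$$

The lower bound holds even if coverage is required only over those structures in $\mathcal P$ that have the same law of $(U,D,Z,W)$ as $P$.

The constants do not depend on the dimension of $W$, the strength of the proxies, or the speed of depletion, so $P$ may change with $n$. The upper bound uses a fixed weight tuned to the design. Section 5.2 removes this tuning under a further condition.

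Formula (1) can be evaluated in two leading cases.

**Corollary 1 (Finitely many types).** Let $P\in\mathcal P$ satisfy Assumption 6, with $U$ and $Z$ finite. Suppose that:

- the vectors $\bar\varphi_u=\mathbb E[\varphi(W)\mid U=u]$ are linearly independent;
- the matrix $\{P(Z=z\mid U=u,D=-x)\}_{z,u}$ has full column rank, with entries and singular values bounded away from zero uniformly in $x$;
- each $i_u(x)=f(-x)P(U=u\mid D=-x)^2$ satisfies $i_u(y)\lesssim i_u(x)$ for $y\le x$.

Let $t_u=\inf\{t\in(0,1]:nt^{2p+1}i_u(t)\ge1\}$, with $\inf\emptyset=1$. Then

$$\mathcal L_n(P)\asymp\sum_uP(U=u\mid D=0)\,t_u^{\,p}.$$

The constants also depend on the vectors $\bar\varphi_u$ and the bounds above.

Each type thus has its own bandwidth $t_u$, set by the square of its share.

**Corollary 2 (Infinitely many directions).** Let $P\in\mathcal P$ satisfy Assumption 6. Suppose $x^aS/C_0\preceq S_x\preceq C_0x^aS$, where $a\ge0$ and $\|S\|\le1$. Let $M_l$ be the norm of the projection of $m$ on the eigenvectors of $S$ with eigenvalues in $(4^{-l-1},4^{-l}]$. Let $L=\lfloor\log_4n\rfloor$, and let $m_>$ be the projection of $m$ on those with eigenvalues in $[0,4^{-L-1}]$. With $\beta=2p+1+a$,

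$$\mathcal L_n(P)\asymp\varepsilon_n+n^{-p/\beta}\Big\{\sum_{l=0}^L\big(4^{lp/\beta}M_l\big)^{\beta/(\beta-p)}\Big\}^{1-p/\beta}+\|m_>\|,$$

where the constants also depend on $a$. For fixed $P$, $\mathcal L_n(P)=O(n^{-p/\beta})$ if and only if $m\perp\ker S$ and the sum converges as $L\to\infty$.

For $p=2$ and $a=0$, the rate of SS is therefore attainable exactly when

$$m\perp\ker S\qquad\text{and}\qquad\sum_{l\ge0}\big(2^{4l/5}M_l\big)^{5/3}<\infty.$$

Exact balance by a square-integrable weight requires the stronger condition $\sum_l(2^lM_l)^2<\infty$.

The corollary also covers weak proxies. If $a=0$, $S=\operatorname{diag}(1,\xi^2)$, and $m$ has second coordinate $m_2$, the optimal length is of order $\varepsilon_n+|m_2|\min\{1,(n\xi^2)^{-p/(2p+1)}\}$.

**Example 1 (A continuous confounder).** Let $D$ be uniform and let $U$ lie on the circle $[0,1)$. Below the cutoff, $U$ is uniform. On the treated side, its density is $3/2$ on one half of the circle and $1/2$ on the other. Let $Z$ and $W$ equal $U$ plus independent errors with Fourier coefficients $(1+i^2)^{-1}$. Let $Y(a)$ equal $a+\cos(2\pi U)$ plus independent standard normal noise.

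Take $H$ to be the Sobolev space of order $s\ge3$, with $p=2$ and $B$ large. Then $M_l\asymp2^{-\gamma l}$ for large $l$, where $\gamma=(s+5/2)/(s+4)$. The optimal length is of order $n^{-2/5}$ for $s>7/2$, of order $n^{-2/5}(\log n)^{3/5}$ for $s=7/2$, and of order $n^{-\gamma/2}$ for $s<7/2$. ◁

Outcomes far from the cutoff are in general needed to attain these rates.

**Proposition 3 (Narrow windows).** Under the conditions of Theorem 2, consider an honest interval that uses outcomes only from units with $|D|\le t$. The $1-\alpha$ quantile of its length under $P$ is

$$\gtrsim\ \sup\{\langle m,v\rangle:\ \|v\|\le1,\ nt\langle v,S_tv\rangle\le1\}.$$

In the second row of the table in Section 2, the customary window $t\asymp n^{-1/5}$ gives the lower bound $\min\{1,n^{-(2-a)/5}\}$. For $a=1$ this is $n^{-1/5}$, against the optimal $n^{-2/7}$. For $a\ge2$ such intervals cannot shrink.

### 5.2 Adaptation and asymptotic normality

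To learn good weights, we need them to be smooth. Let $N_j=I_j\cup I_{j-1}$, with $I_0=\emptyset$. Fix $\eta\ge0$ and $0\le\zeta\le1/(2p+1)$, and read $S_x^0$ as the identity.

**Assumption 7 (First stage).** For every $j\le J$:

- (a) For each $v\in H$ there is a Lipschitz path $a$ on $N_j$, with $\|a(x)\|+b_j\|a'(x)\|\le C_0\|v\|$, such that $q_x=\langle a(x),\psi(\cdot)\rangle$ satisfies
$$T_x^*q_x=S_{b_j}^{(1+\eta)/2}v,\qquad\|q_x\|_x\le C_0\|S_{b_j}^{\eta/2}v\|\qquad(x\in N_j).$$
- (b) If $b_j>n^{-\zeta}/2$, then for each $w$ there is $v$ with $\|v\|\le C_0n^{(1-5\zeta)/2}$ and $\|\varphi(w)-S_{b_j}^{(1+\eta)/2}v\|\le C_0n^{-\zeta}$.

The exponent $\eta$ measures how rough the weights are in $z$. The exponent $\zeta$ measures how well the bridge can be estimated. Part (b) always holds with $\zeta=0$.

Write $V\lesssim_PV'$ if, for each $\epsilon>0$, we have $P(V\le CV')\ge1-\epsilon$ for $n\ge n_0$, where $C$ and $n_0$ depend only on $\epsilon$ and the constants above.

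**Theorem 3 (Adaptation).** Let $P\in\mathcal P$ satisfy Assumptions 6a and 7. Then

$$|\hat C|+|\hat\tau-\tau_0|\ \lesssim_P\ \big(1+n^{\eta/2-\zeta}\log n\big)\,\rho_n.$$

Under the conditions of Theorem 2, $\hat C$ therefore has optimal order if $\zeta>\eta/2$. If $\eta=0$, it loses at most a factor $\log n$, whether or not $\tau_0$ is identified. The algorithm does not use $\eta$, $\zeta$, or $S_x$. Appendix D verifies $\zeta>\eta/2$ for Example 1, and for finitely many types with unknown power depletion.

Finally, we recover the conclusion of Theorem 2 of SS.

**Corollary 3 (Limit distribution).** Fix $P\in\mathcal P$ satisfying Assumption 6a.

- (a) Suppose $\varphi$ and $\psi$ have the same finite dimension, and $\Gamma(x)=f(-x)\mathbb E[\varphi(W)\psi(Z)^\top\mid D=-x]$ has an invertible limit as $x\downarrow0$. Then $|\hat C|+|\hat\tau-\tau_0|=O_P(\varepsilon_n)$.
- (b) Suppose $p=3$ and $\hat\tau-\tau_0=o_P(n^{-2/5})$. Suppose also that $f(x)$ and $\operatorname{Var}(Y\mid D=x)$ have positive right limits at $0$, and that $\mathbb E[|Y|^{2+c}\mid D]$ is bounded for some $c>0$. Let $\tilde\mu$ be $\hat\mu$ recomputed with bandwidth $n^{-1/5}$. Then $n^{2/5}(\hat\tau-\hat\mu+\tilde\mu-\tau_0)$ converges in law to a centered normal distribution with positive variance.

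SS assume three derivatives. When their placebo variables, derivatives, and conditional second moments are bounded, part (a) applies to their model with $\varepsilon_n=n^{-3/7}$. Part (b) then gives normality at their rate by undersmoothing. It does the same for nonlinear bridges and singular first stages whenever the bound in Theorem 3 is $o(n^{-2/5})$.

## 6 Discussion

Placebo variables remain informative when manipulation removes the comparison units near the cutoff. Under monotone depletion, the balance curves determine both the width of the identified set and the best precision of inference.

The results have limits. They concern sharp designs and orders of magnitude, and the critical value $\Lambda$ is conservative. The researcher must specify $\varphi$, $p$, and $B$. The lower bounds let the bridge's dependence on $W$ vary with the running variable, so they need not apply if exact partial linearity is known. Finally, Theorem 2 covers all monotone designs satisfying Assumption 6, but we prove optimality of the data-driven interval only under Assumption 7.

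## Appendix A Identification proofs

For a bounded function $k(x,w)$, let $(Tk)(x,z)=\mathbb E[k(x,W)\mid D=-x,Z=z]$, viewed as a weight. For an $H$-valued path,
$$\|Tk\|^2=\int_0^1\langle k(x),S_xk(x)\rangle\,dx.$$
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

### A.1 Technical lemmas

**Lemma A.1 (Perturbation).** Let $P$ satisfy Assumptions 1–3 and 6c, and put $c=1/C_0$. Let $k(x,w)$ be measurable and continuous in $x$, with $|k|\le1$. There is a structure $P'$ satisfying Assumptions 1–3, with the same law of $(U,D,Z,W)$, such that:

- (a) $\tau_0(P')=\tau_0(P)-\tfrac14c^2\,\mathbb E[k(0,W)\mid D=0]$.
- (b) The observed law is unchanged on the treated side. Given $(D,Z)=(-x,z)$, the $\chi^2$ divergence of the new law of $(Y,W)$ from the old is at most $(Tk)(x,z)^2/16$.
- (c) If Assumption 6b holds and $k\in\Theta$, then $P'\in\mathcal P$.

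*Proof.* Let $\bar k(d,u)=\mathbb E[k(|d|,W)\mid U=u]$. To the law of $(Y(0),W)$ given $(d,u,z)$, add the signed measure

$$\tfrac14c\,\bar k(d,u)\,\sigma(y)\,\nu(dy,dw).\tag{2}$$

The result is a probability measure by Assumption 6c, and its $W$ marginal is unchanged because $\int\sigma\,d\nu_Y=0$. Keep the conditional law of $(Y(1),W)$, and make the two potential outcomes independent given $(D,U,Z,W)$.

The measure (2) does not depend on $z$, so Assumption 1 is preserved. The function $g$ becomes $g+c^2\bar k/4$, which is continuous at $0$ by dominated convergence and has bridge $h+c^2k/4$. This proves (a).

Averaging (2) over $U$ given $(D,Z)=(-x,z)$ yields $\tfrac14c\,(Tk)(x,z)\,\sigma\nu$. The original conditional law is at least $c\nu$, so the divergence is at most $c\,(Tk)^2/16$. This proves (b).

For (c), we have $\theta+c^2k/4\in B\Theta$. The new conditional law is at most $5/4$ times the old one, so Assumption 4c holds. Assumption 4b is unaffected. ∎

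**Lemma A.2 (Assembling scales).** Under Assumption 5, let $\|e_j\|\le1$ for $j\ge1$, and put $k(x)=\sum_jb_j^p\chi(x/b_j)e_j$. Then $k\in C\Theta$ for a constant $C$, and

$$k(0)=\sum_jb_j^pe_j,\qquad\|Tk\|^2\lesssim\sum_jb_j^{2p+1}\langle e_j,S_{b_j}e_j\rangle.$$

*Proof.* For $i<p$, the series for $k^{(i)}$ converges uniformly, with norm $\lesssim\sum_jb_j^{p-i}$. The $p$th derivatives of the terms are uniformly bounded and vanish outside the disjoint intervals $(b_j/2,b_j)$. Hence $k\in C\Theta$.

Let $y_j=b_j^{p+1/2}\|S_{b_j}^{1/2}e_j\|$. On $(b_i/2,b_i]$, only the terms with $j\le i$ contribute. Assumption 5 gives $\|S_x^{1/2}k(x)\|\lesssim\sum_{j\le i}b_j^{-1/2}y_j$ there. By Young's convolution inequality,

$$\|Tk\|^2\lesssim\sum_i\Big(\sum_{j\le i}2^{-(i-j)/2}y_j\Big)^2\lesssim\sum_jy_j^2.\qquad∎$$

For the reverse direction, fix a smooth $\ell$ supported in $(1,2)$ with $\int\ell=1$ and $\int t^i\ell(t)\,dt=0$ for $1\le i<p$. Let $\ell_j(x)=b_j^{-1}\ell(x/b_j)$. Put $\Delta_1=\ell_1$ and $\Delta_j=\ell_j-\ell_{j-1}$ for $j\ge2$.

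Then $\Delta_j$ is supported in $N_j=(b_j,\min(4b_j,1)]$, and $|\Delta_j|+b_j|\Delta_j'|\lesssim1/b_j$. Each point lies in at most two of the sets $N_j$.

**Lemma A.3 (Separating scales).** For $k\in\Theta$, we have $k(0)=\sum_{j\ge1}\int\Delta_jk$ and $\|\int\Delta_jk\|\lesssim b_j^p$.

*Proof.* Taylor's formula and the moment conditions give $\|\int\ell_jk-k(0)\|\lesssim b_j^p$. The series telescopes, and the bound follows for $j\ge2$. For $j=1$, use $\|k(x)\|\le1$. ∎

### A.2 Main results

*Proof of Lemma 1.* On $\{D<0\}$, both $Y$ and $h(X,W)$ have conditional mean $g(D,U)$ given $(D,Z,U)$. This gives the moment equation.

Next, $\mathbb E[h(x,W)\mid D=0]=\mathbb E[g(-x,U)\mid D=0]$. By dominated convergence, this tends to $\mathbb E[g(0,U)\mid D=0]=\mathbb E[Y(0)\mid D=0]$. ∎

*Proof of Proposition 1.* There are three claims.

1. *Sufficiency.* Two observationally equivalent structures share $\mu(0)$ and the law of $W$ given $D=0$, by Assumption 2. Let $k$ be the difference of their bridges. By Lemma 1, $Tk=0$, so $|\mathbb E[k(x,W)\mid D=0]|\le\|k\|_\infty\kappa(x)$ for almost every $x$. Choose such $x\downarrow0$ with $\kappa(x)\to0$. By Lemma 1 again, the two effects agree.

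2. *Overlap and completeness.* For $k\in\mathcal N_x$, completeness gives $\mathbb E[k(W)\mid U]=0$ almost surely given $D=-x$. Overlap transfers this to $D=0$, so $\kappa(x)=0$.

3. *Necessity.* If the condition fails, some $x_0$ and $k\in\mathcal N_{x_0}$ have $\mathbb E[k(W)\mid D=0]>0$. Apply Lemma A.1 to $\chi(x/x_0)k(w)$. By nesting, the observed law is unchanged, while the effect changes. ∎

*Proof of Theorem 1.* Let $\theta'$ be the bridge of an observationally equivalent structure in $\mathcal P$. Then $k=(\theta-\theta')/(2B)$ lies in $\Theta$ and $Tk=0$. By Assumption 5, $k(x)\in\ker S_{b_j}$ for almost every $x\ge b_j$. Hence $\int\Delta_jk\in\ker S_{b_j}$, and Lemma A.3 gives
$$|\langle m,k(0)\rangle|\lesssim\sum_jb_j^pK_{b_j}(\infty).$$

Conversely, choose $e_j\in\ker S_{b_j}$ with $\|e_j\|\le1$ and $\langle m,e_j\rangle=K_{b_j}(\infty)$. The path $k$ of Lemma A.2 has $Tk=0$. Applying Lemma A.1 to $k/C$ gives an equivalent structure whose effect differs by a constant multiple of $\sum_jb_j^pK_{b_j}(\infty)$.

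The last assertion follows because $K_x(\infty)$ is nonincreasing in $x$. ∎

## Appendix B Coverage and optimal length

### B.1 Coverage

*Proof of Proposition 2.* On the untreated side, the residual $Y-\theta(X,W)$ has conditional mean zero and conditional second moment at most $4B^2$, given $(D,Z)$. We use three second moment bounds.

1. Given $(D,Z)$ in the first fold, $\|\mathbb P_1[\Psi(Y-\theta)]\|^2$ has mean at most $4B^2\mathbb P_1\|\Psi\|^2/N$.

2. The weights $\omega_i$ reproduce polynomials of degree $p-1$. Given the running variables, $\hat\mu-\langle\hat m,\theta(0)\rangle-\tau_0$ therefore has bias at most $B^2\sum_i|\omega_i|D_i^p$ and variance at most $4B^2\sum_i\omega_i^2$. Its second moment is at most $4B^4\hat s^2$.

3. Given the first two folds and $(D,Z)$ in the third, $\mathbb P_3[\hat q(Y-\theta)]$ has second moment at most $4B^2\mathbb P_3\hat q^2/N$.

By Markov's inequality, each quantity exceeds its threshold in Section 4.2 with probability at most $\alpha/3$. Outside these events, $\theta\in\hat\Theta$ and $|\hat\tau(\theta)-\tau_0|\le\Lambda\{\hat s+(\mathbb P_3\hat q^2/N)^{1/2}\}$. Hence $\tau_0\in\hat C$. ∎

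### B.2 Technical lemmas

Define the imbalance of a weight by
$$\operatorname{imb}(q)=\sup_{k\in\Theta}|\langle m,k(0)\rangle-\mathbb E[qk]|.$$
Let $\Phi(x,w)\in\mathcal H$ represent $k\mapsto k(x,w)$. Its norm is at most $\sqrt3$.

**Lemma B.1 (Fixed weights).** Let $P\in\mathcal P$ satisfy Assumption 6a. Then $\hat s+\|\hat m-m\|\lesssim_P\varepsilon_n$. For a fixed weight $q$ and $i=2,3$, we have $\mathbb P_iq^2\lesssim_P\|q\|^2$ and

$$\sup_{k\in\Theta}|\langle\hat m,k(0)\rangle-\mathbb P_i[qk]|\lesssim_P\operatorname{imb}(q)+\varepsilon_n+\|q\|/\sqrt n.$$

*Proof.* Consider the Gram matrix of the powers of $D/h_n$ on $[0,h_n]$, divided by $Nh_n$. Its mean has eigenvalues bounded above and below, and its entries have variance $\lesssim1/(nh_n)$. With probability tending to one uniformly, there are therefore $\lesssim nh_n$ nonzero weights $\omega_i$, each of size $\lesssim1/(nh_n)$. On this event, $\hat s\lesssim(nh_n)^{-1/2}+h_n^p=2\varepsilon_n$. The conditional second moment of $\|\hat m-m\|$ is at most $B^2\hat s^2$.

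Finally, $\sup_{k\in\Theta}|(\mathbb P_i-\mathbb E)[qk]|\lesssim\|(\mathbb P_i-\mathbb E)[q\Phi]\|_{\mathcal H}$, which has second moment at most $3\|q\|^2/N$. The claims follow from Markov's inequality. ∎

By polar decomposition, $T_x^*$ and $S_x^{1/2}$ map balls of radius $r$ onto the same set. Thus (1) can be written as

$$\rho_n=\varepsilon_n+\inf_{v_1,\dots,v_J\in H}\Big\{\sum_{j\le J}b_j^p\|m-S_{b_j}^{1/2}v_j\|+\Big(\sum_{j\le J}\frac{\|v_j\|^2}{nb_j}\Big)^{1/2}\Big\}.\tag{3}$$

**Lemma B.2 (Duality).** We have $\rho_n\asymp\varepsilon_n+R_n$, where

$$R_n=\sup\Big\{\sum_{j\ge1}b_j^p\langle m,e_j\rangle:\ \|e_j\|\le1,\ \ n\sum_{j\ge1}b_j^{2p+1}\langle e_j,S_{b_j}e_j\rangle\le1\Big\}.$$

Multiplying either constraint by a constant changes $R_n$ by at most a constant factor.

*Proof.* Write each norm in the first sum of (3) as a maximum over $\|e_j\|\le1$. The resulting objective is convex and continuous in $(v_j)$. It is affine and weakly continuous in $(e_j)$, which ranges over a weakly compact convex set. Under these conditions, the minimax theorem of Sion (1958) exchanges the infimum and the maximum.

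The infimum over $(v_j)$ is $\sum_{j\le J}b_j^p\langle m,e_j\rangle$ if $n\sum_{j\le J}b_j^{2p+1}\langle e_j,S_{b_j}e_j\rangle\le1$, and is $-\infty$ otherwise. Allowing indices $j>J$ adds at most $\sum_{j>J}b_j^p\lesssim\varepsilon_n$. The last claim follows by rescaling $(e_j)$. ∎

### B.3 Main results

*Proof of Theorem 2.* The first step gives the upper bound, and the others give the lower bound.

1. *A good weight.* Take $(v_j)$ within $\varepsilon_n$ of the infimum in (3), and define
$$\mathcal A(k)=\sum_{j\le J}\int\Delta_j(x)\langle S_{b_j}^{1/2}v_j,k(x)\rangle\,dx.$$
By Lemma A.3, for $k\in\Theta$,
$$|\langle m,k(0)\rangle-\mathcal A(k)|\lesssim\sum_{j\le J}b_j^p\|m-S_{b_j}^{1/2}v_j\|+\varepsilon_n.\tag{4}$$
On $N_j$ we have $S_{b_j}\preceq C_0S_x$. The Cauchy–Schwarz inequality then gives
$$|\mathcal A(k)|\lesssim\Big(\sum_{j\le J}\|v_j\|^2/b_j\Big)^{1/2}\|Tk\|\lesssim\sqrt n\,\rho_n\|Tk\|$$
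on the span of $\Theta$. By the Riesz theorem, there is a weight $q$ with $\mathcal A(k)=\mathbb E[q\,Tk]=\mathbb E[qk]$ and $\|q\|\lesssim\sqrt n\rho_n$. By (4), $\operatorname{imb}(q)\lesssim\rho_n$.

   Use $q$ in place of $\hat q$. The interval is honest by Proposition 2. Since $\hat\Theta-\hat\Theta\subset2B\Theta$, Lemma B.1 shows that its length is $\lesssim_P\rho_n$.

2. *Two points.* Suppose $P'\in\mathcal P$ and the $\chi^2$ divergence for one observation is at most $1/(16n)$. The total variation distance between the samples is then at most $\frac12(e^{1/16}-1)^{1/2}<1/4$. Under $P$, an honest interval contains both effects with probability at least $3/4-2\alpha>\alpha$. Hence $\mathcal L_n(P)\ge|\tau_0(P')-\tau_0(P)|$.

3. *Untreated side.* Let $(e_j)$ be feasible for $R_n$, and let $k$ be the path of Lemma A.2. For a small constant $c_1$, we have $c_1k\in\Theta$ and $\|T(c_1k)\|^2\le1/n$. Lemma A.1 and step 2 give $\mathcal L_n(P)\gtrsim R_n$.

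4. *Treated side.* Apply (2) to $Y(1)$ instead of $Y(0)$, with $\bar k(d,u)=c_1\varepsilon_n\chi(|d|/h_n)$. For small $c_1$, the structure remains in $\mathcal P$ by Assumption 6b. The effect changes by $c^2c_1\varepsilon_n/4$. The divergence is at most $C_0c_1^2\varepsilon_n^2h_n/16\le1/(16n)$. Hence $\mathcal L_n(P)\gtrsim\varepsilon_n$.

Both perturbations preserve the law of $(U,D,Z,W)$. Lemma B.2 completes the proof. ∎

*Proof of Proposition 3.* For a feasible $v$, apply Lemma A.1 to the constant path $k=v/\sqrt{C_0}$. The law of $(D,Z,W)$ is unchanged. After outcomes with $|D|>t$ are deleted, the divergence for one observation is at most
$$\frac1{16C_0}\int_0^t\langle v,S_xv\rangle\,dx\le\frac1{16n}.$$
Step 2 above now applies. ∎

## Appendix C Evaluation of the formula

*Proof of Corollary 1.* For $e\in H$, put $y_u=\langle e,\bar\varphi_u\rangle$. Let $f_u(x)=f(-x)P(U=u\mid D=-x)$. Where $f(-x)>0$,

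$$\langle e,S_xe\rangle=\sum_z\frac{\{\sum_uf_u(x)P(z\mid u,-x)\,y_u\}^2}{f(-x)P(z\mid-x)}\asymp\sum_ui_u(x)y_u^2.$$

Elsewhere $S_x$ and all $i_u(x)$ vanish. Assumption 5 follows.

We also have $\langle m,e\rangle=\sum_uP(U=u\mid D=0)y_u$. The image of the unit ball under $e\mapsto(y_u)$ lies between two centered cubes. Hence $R_n\asymp\sum_uP(U=u\mid D=0)R_{n,u}$, where

$$R_{n,u}=\sup\Big\{\sum_jb_j^pz_j:\ |z_j|\le1,\ n\sum_jb_j^{2p+1}i_u(b_j)z_j^2\le1\Big\}.$$

Setting $z_j=1$ at the single index with $b_j\in[t_u/2,t_u)$ shows $R_{n,u}\gtrsim t_u^p$.

For the upper bound, the indices with $b_j\le t_u$ contribute $\lesssim t_u^p$. If $b_j>t_u$, monotonicity and the definition of $t_u$ give $n\,i_u(b_j)\gtrsim t_u^{-2p-1}$. By Cauchy–Schwarz, these indices contribute at most
$$\Big(\sum_{b_j>t_u}\frac1{nb_j\,i_u(b_j)}\Big)^{1/2}\lesssim t_u^p.$$
Finally, $i_u\le C_0$ implies $t_u^p\gtrsim\varepsilon_n$. Apply Theorem 2 and Lemma B.2. ∎

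*Proof of Corollary 2.* Assumption 5 holds with constant $C_0^2$. Up to constants, the quadratic constraint in $R_n$ is $n\sum_jb_j^\beta\langle e_j,Se_j\rangle\le1$. Put $c_l=4^{lp/\beta}M_l$ and $V=\sum_{l\le L}c_l^{\beta/(\beta-p)}$. We show that $R_n\asymp n^{-p/\beta}V^{1-p/\beta}+\|m_>\|$.

1. *Upper bound.* Let $e_{jl}$ be the norm of the projection of $e_j$ on block $l$, and let $E_l=\sum_jb_j^\beta e_{jl}^2$. The constraint gives $\sum_l4^{-l}E_l\le4/n$. If $E_l>0$, split the sum over $j$ at $t=E_l^{1/\beta}$. Since $\beta>2p$,
$$\sum_jb_j^pe_{jl}\lesssim t^p+E_l^{1/2}t^{p-\beta/2}=2E_l^{p/\beta}.$$
Hölder's inequality gives $\sum_{l\le L}M_lE_l^{p/\beta}\le V^{1-p/\beta}(4/n)^{p/\beta}$. The component $m_>$ contributes $\lesssim\|m_>\|$.

2. *Lower bound.* Taking $e_1$ to be a unit vector along $m_>$, and all other $e_j$ zero, gives $R_n\gtrsim\|m_>\|$. If $V>0$, define for $l\le L$
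$$s_l=c_l^{\beta/(\beta-p)}/V,\qquad\bar s_l=\sum_{i\le l}2^{i-l}s_i,\qquad t_l=(4^l\bar s_l/n)^{1/\beta}.$$
Then $s_l\le\bar s_l\le1$, $\sum_l\bar s_l\le2$, $t_l\le1$, and $t_{l+1}\ge2^{1/\beta}t_l$.

   Assign each block with $M_l>0$ to the index $j$ with $b_j\in[t_l/2,t_l)$. Each index receives at most $\beta+1$ blocks. Let $e_j$ be the sum of the unit vectors along the projections of $m$ on its blocks, divided by $\beta+1$. Then $\|e_j\|\le1$ and
$$n\sum_jb_j^\beta\langle e_j,Se_j\rangle\le(\beta+1)^{-2}\sum_l\bar s_l\le1.$$
The objective is $\gtrsim\sum_lM_lt_l^p\ge n^{-p/\beta}\sum_lc_ls_l^{p/\beta}=n^{-p/\beta}V^{1-p/\beta}$.

3. *The criterion.* Necessity follows because $V$ is nondecreasing in $n$ and $m_>$ includes the component of $m$ in $\ker S$. If that component is zero and $V$ is bounded, then $M_l=O(4^{-lp/\beta})$, so $\|m_>\|=O(n^{-p/\beta})$. This proves sufficiency. ∎

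## Appendix D Adaptation proofs

### D.1 An oracle inequality

**Lemma D.1 (Oracle inequality).** Let $P\in\mathcal P$ satisfy Assumption 6a. For every fixed $q\in\mathcal Q$,

$$|\hat C|+|\hat\tau-\tau_0|\lesssim_P\varepsilon_n+\operatorname{imb}(q)+n^{-1/2}\big(\|q\|+\hat\lambda\|q\|_{\mathcal Q}\big).$$

*Proof.* We compare the third fold with the second.

1. *Moments.* For $x\in I_j$, the fundamental theorem of calculus gives $\|a(x)\|^2\le2\pi_jb_j^{-1}\|a\|_{\mathcal Q}^2$. Hence $\|\Psi\|^2\le2\pi_j/b_j$ there. It follows that $\mathbb E\|\Psi\|^2\lesssim1$ and $\mathbb E\|\Psi\|^4\lesssim1/h_n$.

2. *The pilot norm.* Define $G\succeq I$ on $\mathcal H$ by $\langle k,Gk\rangle=\|k\|_{\mathcal H}^2+N\|\mathbb P_1[\Psi k]\|^2$. Then $\|G^{-1/2}\Phi(x,w)\|\le\hat\lambda$ for all $x,w$. Let $\mathcal K$ consist of $\hat\Theta-\hat\Theta$ and the element $\hat\vartheta-\theta$, so $\mathcal K\subset2B\Theta$. The definitions of $\hat\Theta$ and $\hat\vartheta$, with step 1 of the proof of Proposition 2, give $\sup_{k\in\mathcal K}\|G^{1/2}k\|\lesssim_P1$.

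3. *Balance.* Given the first fold, $(\mathbb P_2-\mathbb P_3)[\Psi\otimes G^{-1/2}\Phi]$ has mean zero and mean squared Hilbert–Schmidt norm $\lesssim\hat\lambda^2/n$. This norm controls all pairs $(q,k)$ at once, so
$$\sup_{k\in\mathcal K}|(\mathbb P_2-\mathbb P_3)[\hat qk]|\lesssim_P\hat\lambda\|\hat q\|_{\mathcal Q}/\sqrt n.$$

4. *Variance.* Similarly, $\|(\mathbb P_2-\mathbb P_3)[\Psi\otimes\Psi]\|_{\rm HS}\lesssim_P(nh_n)^{-1/2}=h_n^p\le\hat\lambda^2$. Hence
$$\mathbb P_3\hat q^2\lesssim_P\mathbb P_2\hat q^2+\hat\lambda^2\|\hat q\|_{\mathcal Q}^2.$$

5. *Conclusion.* For $k=\vartheta-\vartheta'$, we have $|\hat\tau(\vartheta)-\hat\tau(\vartheta')|=|\langle\hat m,k(0)\rangle-\mathbb P_3[\hat qk]|$. By step 3, this is $\lesssim_PF(\hat q)$ uniformly over $k\in\mathcal K$. By step 4, Lemma B.1, and the proof of Proposition 2, both $|\hat\tau(\theta)-\tau_0|$ and the margin in $\hat C$ are $\lesssim_P\varepsilon_n+F(\hat q)$. Finally, $F(\hat q)\le F(q)+1/n$, and Lemma B.1 bounds $F(q)$. ∎

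### D.2 Main results

*Proof of Theorem 3.* We bound $\hat\lambda$, then choose a weight for Lemma D.1.

1. *The penalty.* We claim $\hat\lambda\lesssim_P\sqrt J\,\delta$, where $\delta=n^{-\zeta}\ge h_n$. Since $\hat\lambda\le1+\sqrt3$, we may assume $\delta<1$.

   The operator $(\mathbb P_1-\mathbb E)[\Psi\otimes\Phi]$ has Hilbert–Schmidt norm $\lesssim_Pn^{-1/2}$. Therefore
$$|\mathbb E[qk]|\lesssim_Pn^{-1/2}\|q\|_{\mathcal Q}\tag{5}$$
uniformly over $q\in\mathcal Q$ and over $k$ with $\langle k,Gk\rangle\le1$. Such paths $k$ are uniformly bounded and uniformly Lipschitz.

   Fix $(x_0,w)$. Some window $I_j$ with $j\le J$ and $b_j>\delta/2$ contains an interval of length $\delta/2$ within distance $2\delta$ of $x_0$. Let $\chi_0$ be a smooth probability density on that interval with $\int(\chi_0^2+\chi_0'^2)\lesssim\delta^{-3}$. Take $v$ from Assumption 7b and the corresponding path $a$ from Assumption 7a. The weight $q$ with path $\chi_0a$ satisfies
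$$|\mathbb E[qk]-k(x_0,w)|\lesssim\delta,\qquad\|q\|_{\mathcal Q}^2\lesssim J\delta^{-3}\|v\|^2\lesssim Jn\delta^2.$$
The claim follows from (5).

2. *The weight.* Take $(v_j)$ within $\varepsilon_n$ of the infimum in (3). Project each $v_j$ on the eigenvectors of $S_{b_j}$ with eigenvalues at least $1/n$. This increases the objective by at most $\sum_jb_j^p\|v_j\|/\sqrt n\lesssim\rho_n$.

   Apply Assumption 7a to $S_{b_j}^{-\eta/2}v_j$, whose norm is at most $n^{\eta/2}\|v_j\|$, and call the resulting path $a_j$. Let $q$ have path $\sum_{j\le J}\Delta_ja_j$. Then $\mathbb E[qk]=\mathcal A(k)$, so $\operatorname{imb}(q)\lesssim\rho_n$ by (4). Moreover,
$$\|q\|^2\lesssim\sum_j\|v_j\|^2/b_j\lesssim n\rho_n^2,\qquad\|q\|_{\mathcal Q}^2\lesssim Jn^{1+\eta}\rho_n^2.$$

Insert these bounds in Lemma D.1 and use $J\lesssim\log n$. ∎

*Proof of Corollary 3.* For (a), let $b=b_J$ and take $a(x)=b^{-1}\sum_{i<p}a_i(x/b)^i$ on $I_J$, with $a=0$ elsewhere. Impose

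$$\int_{I_J}(x/b)^i\,\Gamma(x)a(x)\,dx=m\,1\{i=0\},\qquad0\le i<p.$$

The matrix of this linear system converges to the invertible matrix $(\int_1^2t^{i+i'}dt)_{i,i'}\otimes\Gamma(0+)$. The system therefore has a bounded solution for large $n$. Taylor's formula gives $\operatorname{imb}(q)=O(b^p)$, and $\|q\|^2+\|q\|_{\mathcal Q}^2=O(1/b)$ because $\pi_J=1$. Apply Lemma D.1 with $\hat\lambda\le1+\sqrt3$.

For (b), we have $\hat\mu-\mu(0)=O_P(n^{-3/7})$. The statistic therefore equals $n^{2/5}\{\tilde\mu-\mu(0)\}+o_P(1)$. Given the running variables, $\tilde\mu$ has bias $O_P(n^{-3/5})$. It has $O_P(n^{4/5})$ nonzero weights, which are uniformly $O_P(n^{-4/5})$. By the law of large numbers for the local Gram matrices, $n^{4/5}$ times its conditional variance converges in probability to a positive constant. Lyapunov's central limit theorem, applied conditionally, gives the result. ∎

### D.3 Verification of the examples

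*Power depletion.* In Corollary 1, suppose the vectors $\bar\varphi_u$ span $H$ and $P(z\mid u,-x)$ is Lipschitz in $x$. Suppose $f_u(x)$ equals $x^{a_u}$ times a positive Lipschitz function on $[0,1]$, with $\min_ua_u=0$. Let $\psi$ be the vector of indicators of $Z$, and take $\eta=0$.

Every cell of $Z$ has mass bounded below. Hence $S_{b_j}^{1/2}v=T_{b_j}^*q$ for some $q$ with $\max_z|q(z)|\lesssim\|v\|$. This vector equals $\sum_uy_u\bar\varphi_u$ with $|y_u|\lesssim f_u(b_j)\|v\|$. Solve
$$\sum_zP(z\mid u,-x)\,a_z(x)=y_u/f_u(x)$$
by the pseudoinverse. The solution satisfies Assumption 7a on $N_j$. Since $S_x\succeq c\,x^{2\max_ua_u}I$ for some $c>0$, Assumption 7b holds for all sufficiently small $\zeta>0$.

*Example 1.* The error density is $\pi\cosh\{\pi(1-2u)\}/\sinh\pi$, which is bounded below, so Assumption 6c holds. The bridge is $2\cos(2\pi w)$. Let $(\phi_i)_{i\in\mathbb Z}$ be the real orthonormal trigonometric basis, where $\phi_i$ has frequency $|i|$. Take

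$$\varphi(w)\propto\big((1+|i|)^{-s}\phi_i(w)\big)_i,\qquad\psi(z)\propto\big((1+|i|)^{-1}\phi_i(z)\big)_i.$$

Then $S_x=\operatorname{diag}(\lambda_i^2)$ with $\lambda_i\asymp(1+|i|)^{-s-4}$. Apart from the constant, the nonzero coordinates of $m$ are the sine terms at odd frequencies, and they are of order $|i|^{-s-3}$. Summing their squares over a block gives $M_l\asymp2^{-\gamma l}$ for large $l$.

Assumption 7a holds with $\eta=1/(s+4)$ and $q_x=\sqrt2\sum_i\lambda_i^\eta v_i\phi_i$. For Assumption 7b, truncate $\varphi(w)$ at frequency $i_0$. The error is $\lesssim i_0^{1/2-s}$, and the required vector has norm $\lesssim i_0^{11/2}$. The choice $i_0=n^{2/(10s+17)}$ gives $\zeta=(2s-1)/(10s+17)<1/5$. This exceeds $\eta/2$ for every $s\ge3$.
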